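# Quasi-dynamic Traffic Light Control for a Single Intersection: The Worst-Case Price of Partial Information Is Linear in the Peak-to-Base Flow Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much delay is caused by letting a traffic light see only whether each backlog exceeds a threshold. The intersection has $N$ conflicting roads, constant saturation rates, linear delay costs, and a common lost time at every switch. The flow on road $i$, as a fraction of its saturation rate, may vary arbitrarily between $b_i/K$ and a known peak $b_i$, where $b_i+b_i/K\le 1$. We construct a quasi-dynamic controller whose red times are set by sensitivities of the kind used in Infinitesimal Perturbation Analysis (IPA). Starting from empty queues, on every sample path and over every horizon, its cost is at most $O(K)$ times that of the best schedule chosen in hindsight, plus a term that grows neither with the horizon nor as the total load approaches capacity. The implied constants are large but absolute: they do not depend on the number of roads, their weights, or the lost time. We also prove that the order $K$ is optimal among controllers with fixed threshold sensors, already for two roads and against a causal controller with full state information. The upper bound extends, with an additional additive term, to Poisson arrivals whose intensities vary within a narrower band.

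## I. Introduction

The Traffic Light Control (TLC) problem is to schedule the green intervals of competing roads so that the weighted vehicle backlog stays small. A *static* controller follows a fixed plan, while a *dynamic* controller uses the exact queue contents. Geng and Cassandras [1] proposed an intermediate, *quasi-dynamic* controller, which learns only whether each queue is above a threshold. They tuned its parameters with IPA gradient estimates that require no traffic model. In their simulations it outperformed static control, especially under bursty traffic. The method was later extended to adjustable thresholds [2] and to networks [3]. These works improve the parameters of a given rule. They do not determine how close any controller with so little information can come to the optimum.

With a lost time at each switch, an intersection is a polling system. Optimal policies have been partly characterized for two queues [5] and for symmetric systems [6]. Heavy traffic is treated in [7], and asymptotic optimality for Poisson arrivals, large switchover times and a given visit order is proved in [8]. These results rely on a stochastic model. Without one, competitive ratios are known for total completion time [9] and for maximum flow time [10], but neither objective controls the mean backlog. In the closely related broadcast scheduling problem, the competitive ratio for mean waiting time grows with the number of queues unless the on-line server is made faster than its competitor [11].

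In this paper, we determine the worst-case price of quasi-dynamic control up to absolute constants, for flows confined to a band with peak-to-base ratio $K$ (Assumption 1). Theorem 1 gives a controller whose cost is within a factor $O(K)$ of the best schedule in hindsight, up to an additive term. It holds path by path, including in overload, and the controller is given no extra capacity. To our knowledge, no earlier sample path guarantee for weighted backlog with switchover times is uniform in the number of queues and their weights, even with full state information. Theorem 2 shows that fixed threshold sensors force a factor of order $K$.

Several ideas are borrowed. The sensitivities follow the IPA rules for a Stochastic Flow Model (SFM) in [1], [4]. Balancing two cost rates is standard in speed scaling [12], and replacing unknown remaining work by work already done is the time reversal idea of [13]. Pricing server time is a form of dual fitting [14], and the resulting square root trade-off is classical for polling tables [15]. The additional difficulty here is that a switch has no given cost. It consumes capacity whose value depends on the future and on backlogs that the controller cannot see.

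Section II defines the model and the controller and states the two main theorems. Section III proves the upper bound. Section IV proves the lower bound and treats discrete vehicles, and Section V concludes.

## II. Problem Formulation

We consider an isolated intersection with roads $i=1,\dots,N$ under the following conventions: $(i)$ At most one road is GREEN at any time. $(ii)$ Any two GREEN intervals are separated by an all-RED interval of length at least $L>0$, the *lost time*. $(iii)$ Saturation rates are constant, and we measure the content $x_i(t)$ of each queue by the GREEN time needed to discharge it.

A *schedule* is any choice of GREEN intervals satisfying $(i)$ and $(ii)$. In contrast to [1], we include lost time and impose no minimum or maximum GREEN length. A fixed maximum would waste a fixed fraction of capacity, and would make the system unstable at some loads that can be served.

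### A. Quasi-dynamic Control

Road $i$ has a weight $w_i>0$, a fixed threshold $S_i\ge 0$, and a peak flow $b_i\in(0,1)$. We call a controller *quasi-dynamic* if it is causal and its only information about the traffic is the history of the following signals: the value of $x_i$ when $x_i\le S_i$, and otherwise the fact that $x_i>S_i$. Memory and randomization are allowed. The closed loop is required to have a unique trajectory on every initial time interval.

Our controller uses less than this. It detects only when the GREEN road satisfies $x_i\le S_i$, in which case we say that the road is *cleared*. Set
$$c_i=w_ib_i,\qquad \theta_i=\frac{L}{1-b_i},$$
and let $e_i(t)$ be the time since road $i$ was last cleared, or since time $0$ if it has not yet been cleared.

Each road is either *dormant* or holds a standing *bid*. The $k$th bid of road $i$ creates a variable $q_{i,k}(t)$, which is zero before the bid and starts at the value of the bid. Define
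$$z_i(t)=L\sum_k q_{i,k}(t). \tag{1}$$
At time $0$ all roads are dormant and RED. The rules are as follows.

- **(R1)** A road that is cleared turns RED, withdraws its bid and becomes dormant. Every variable $q_{j,k}$, of every road, is then replaced by $\min\{q_{j,k},\Omega\}$, where $\Omega$ is the highest remaining bid, or $0$ if there is none.
- **(R2)** A dormant road places a *first bid* as soon as $e_i\ge\max\{\theta_i,\,z_i/c_i\}$.
- **(R3)** A road whose standing bid is less than $w_i$ replaces it by a *repeat bid* when $e_i$ has doubled since that bid was placed.
- **(R4)** A GREEN road turns RED, keeping its bid, as soon as another road bids strictly more. If all lights are RED, no lost time remains, and some bid is standing, then a road with the highest bid turns GREEN.

The value of every bid is fixed when it is placed, and equals
$$\min\{w_i,\;c_ie_i/L\}. \tag{2}$$
Simultaneous events are processed one at a time, with precedence in the order listed and ties broken by road index. Successive bids of a road are at least $\theta_i$ apart, so a bounded interval contains finitely many events.

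### B. System Dynamics

All queues start empty. With $\alpha_i(t)$ the arrival rate,
$$\dot x_i(t)=\begin{cases}\alpha_i(t)&\text{if road } i \text{ is RED},\\ \alpha_i(t)-1&\text{if road } i \text{ is GREEN and } x_i(t)>0,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$
We write $A_i(s,t)$ for the amount arriving in $(s,t]$.

**Assumption 1.** The rates $\alpha_i$ are measurable, and there is $K\ge1$ such that, for all $i$ and $t$,
$$b_i/K\le\alpha_i(t)\le b_i,\qquad b_i+b_i/K\le 1. \tag{4}$$

The second condition is automatic when $b_i\le 1/2$. The total flow $\sum_i\alpha_i(t)$ may exceed $1$. The controller does not need to know $K$.

### C. Objective Function

The cost of a schedule over $[0,T]$ is
$$J_T=\frac1T\int_0^T\sum_{i=1}^N w_ix_i(t)\,dt. \tag{5}$$
We also define $B=\sum_i w_i(b_i\theta_i+S_i)$. This is the weight of the backlog that fits below the thresholds, together with what can arrive on each road $i$ in time $\theta_i$.

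**Theorem 1.** *Suppose that Assumption 1 holds. Let $J_T$ be the cost under (R1)–(R4), and let $J_T^*$ be the cost of any schedule for the same arrivals, possibly chosen in hindsight. Then, for every $T>0$,*
$$J_T\le C\,(KJ_T^*+B), \tag{6}$$
*where $C$ is an absolute constant. One may take $C=10^7$.*

**Theorem 2.** *Let $K\ge3$, $L>0$ and $S_1,S_2\ge0$ be given. There is a two-road intersection, with random arrivals satisfying Assumption 1, and a number $D$ with the following properties. A causal controller that observes $x_1$ exactly achieves $J_T\le D$ for all $T$. Every quasi-dynamic controller, even one that knows the law of the arrivals, has*
$$\limsup_{T\to\infty}\mathbb E[J_T]\ge 10^{-9}K\,(D+B).$$

Thus, the smallest factor $\rho$ for which quasi-dynamic control can always guarantee $J_T\le\rho(J_T^*+B)$ is of exact order $K$. We have not tried to optimize the constants.

Since (6) holds path by path, it applies to any random traffic satisfying (4), with arbitrary dependence across roads and over time. The competitor may be the best static plan, the controller of [1] with lost time added and its best parameters, or the optimal dynamic controller.

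The term $B$ can often be absorbed. An open interval of length $L$ meets at most one GREEN interval, so for $T\ge L$,
$$J_T^*\ge \frac{L}{4K}\Big(\sum_ic_i-\max_ic_i\Big).$$
If all $S_i=0$, all $b_i\le 1/2$, and no $c_i$ exceeds the sum of the others, it follows that $B\le16KJ_T^*$.

## III. Infinitesimal Perturbation Analysis (IPA)

Throughout this section we fix the arrivals, the horizon $T$, and a competing schedule, whose variables carry a star.

### A. IPA review

In an SFM, the derivative of a queue content with respect to a loss of service jumps when the loss occurs. It stays constant during the current Non-Empty Period (NEP) and is reset to zero when that NEP ends [1], [4]. A weighted backlog is a superposition of unweighted ones:
$$\sum_i w_ix_i=\int_0^\infty\sum_{i:\,w_i>h}x_i\,dh.$$
We apply the IPA rule at every level $h>0$, with bids in the role of weights.

A *level-$h$ NEP* starts when a bid exceeding $h$ is placed while no standing bid exceeds $h$. It ends at the first clearing that leaves no bid exceeding $h$. These periods are nested in $h$, and a new one may start at the instant the previous one ends. By (R1), for any $t$ after the $k$th bid of road $i$,
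$$q_{i,k}(t)>h\iff\text{that bid exceeded } h \text{ and its level-}h\text{ NEP is still in progress at } t. \tag{7}$$

Hence $z_i(t)$ estimates the cost rate still caused by past switches made for road $i$. Rule (R2) makes the road wait until its own estimated cost rate $c_ie_i$ is as large. This interpretation is only motivation. The proofs use (7), and need no differentiability or unbiasedness.

Let $r_h(t)$ be the remaining duration, cut off at $T$, of the level-$h$ NEP in progress at $t$, or $0$ if there is none. It is nonincreasing in $h$. We use
$$\mu(t)=\int_0^\infty r_h(t)\,dh$$
as the price of capacity at time $t$. This price depends on the future and appears only in the analysis.

### B. Bounds on the sensitivities

In this subsection we fix a road and drop its index. Let $t_1<t_2<\cdots$ be the times of its bids in $[0,T]$, and set $t_0=0$. Let $v_k$ be the value of bid $k$, and let $e_k$ be the clock reading at which it is placed. While bid $k$ is standing, $q_k=v_k$.

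Let $z_k^0$ and $z_k^+=z_k^0+Lv_k$ be the values of $z$ immediately before and after bid $k$ is placed. A clearing can precede the bid at the same instant, and we denote the resulting drop by $\Delta_k=z(t_k^-)-z_k^0\ge0$. With empty maxima equal to zero, define
$$H_k(t)=\max_{l\le k}q_l(t),\qquad y_k=H_k-H_{k-1},\qquad \omega=\max_kq_k=\sum_ky_k.$$
Then $\omega\le w$ and $L\omega\le z$. For $s\le t$, let
$$H(s,t)=\max_{k:\,t_k\le s}q_k(t),\qquad R(s)=\int_s^TH(s,t)\,dt,\qquad P(t)=\int_0^tH(s,t)\,ds.$$
The kernel $H$ is nondecreasing in $s$ and nonincreasing in $t$. By (7),
$$R(t)=\int_0^{\omega(t)}r_h(t)\,dh\le\mu(t). \tag{8}$$
Finally, set
$$X=\int_0^T\sqrt{cLR(t)}\,dt,\qquad Z=\int_0^Tz(t)\,dt,\qquad E=c\sum_ke_k^2,\qquad \Theta=c\theta T.$$
We will bound the excess cost due to this road in terms of $X$, and then show that the competitor must pay for $X$.

**Lemma 1.** *For every $k$,*
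$$z_k^+\le2ce_k\le4c(t_k-t_{k-1}). \tag{9}$$
*Moreover, $E\le\Theta+Z+6X$.*

*Proof:* There are two types of bids.

**Case (1): a first bid.** By (R2) and (2), both $z_k^0$ and $Lv_k$ are at most $ce_k$. Also $e_k\le t_k-t_{k-1}$, which gives (9). If $e_k>\theta$, then $ce(t)<z(t)$ just before $t_k$. Since $z$ does not increase while the road is dormant,
$$z(t)\ge ce_k\qquad\text{for } t_k-e_k<t<t_k. \tag{10}$$
Therefore $ce_k^2\le\int_{t_k-e_k}^{t_k}(c\theta+z)\,dt$, and this also holds when $e_k=\theta$. These intervals are disjoint, so first bids contribute at most $\Theta+Z$ to $E$.

**Case (2): a repeat bid.** Here $e_k=2e_{k-1}$ and $t_k-t_{k-1}=e_{k-1}$. By induction, $z_k^+\le z_{k-1}^++ce_k\le2ce_k$, which gives (9). The bid $v_{k-1}=ce_{k-1}/L$ stands throughout $(t_{k-1},t_k)$, so $R(t)\ge v_{k-1}(t_k-t)$ there. This interval contributes at least $\frac23ce_{k-1}^2=\frac16ce_k^2$ to $X$. Hence repeat bids contribute at most $6X$ to $E$. $\blacksquare$

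The next lemma shows why the past, which determines $P$, can substitute for the future, which determines $R$.

**Lemma 2.** $\displaystyle\int_0^T\sqrt P\,dt\le\sqrt2\int_0^T\sqrt R\,dt.$

*Proof:* Fix $s$ and let $f(t)=\int_t^TH(s,u)\,du$. Then $f(s)=R(s)$, and $f(t)\le R(t)$ for $t\ge s$. For $\epsilon>0$,
$$\int_s^T\frac{H(s,t)}{\sqrt{R(t)+\epsilon}}\,dt\le\int_s^T\frac{-f'(t)}{\sqrt{f(t)+\epsilon}}\,dt\le2\sqrt{R(s)}.$$
Integrating over $s$ gives $\int P/\sqrt{R+\epsilon}\le2\int\sqrt R$. By the Cauchy–Schwarz inequality,
$$\Big(\int\sqrt P\Big)^2\le\int\frac P{\sqrt{R+\epsilon}}\int\sqrt{R+\epsilon}\le2\int\sqrt R\int\sqrt{R+\epsilon}.$$
Now let $\epsilon\to0$. $\blacksquare$

**Lemma 3.** $Z\le8X+\Theta$ *and* $E\le14X+2\Theta$.

*Proof:* Write $q_k=y_k+g_k$, where $g_k=\min\{q_k,H_{k-1}\}$. For $t\ge t_k$ we have $\sum_{l\le k}g_l(t)\le z_k^+/L$. Thus, by (9),
$$\Big(\sum_kg_k(t)\Big)^2\le2\sum_kg_k(t)\sum_{l\le k}g_l(t)\le\frac{8c}L\sum_{k:\,t_k\le t}H_{k-1}(t)(t_k-t_{k-1})\le\frac{8c}LP(t).$$
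Hence $z\le L\omega+\sqrt{8cLP}$, and Lemma 2 gives $Z\le L\int\omega+4X$.

The integral $\int\omega$ is the area of the set of pairs $(t,h)$ with $0<h<\omega(t)$. We split this set in two.

If $r_h(t)\ge Lh/(4c)$, then (8) gives $R(t)\ge hr_h(t)\ge Lh^2/(4c)$, that is, $Lh\le2\sqrt{cLR(t)}$. These pairs contribute at most $2X$ to $L\int\omega$.

Otherwise, $t$ lies in the last $Lh/(4c)$ time units of a level-$h$ NEP, cut off at $T$, that contains a bid $v_k>h$ of this road. These pairs contribute at most
$$L\sum_k\int_0^{v_k}\frac{Lh}{4c}\,dh=\sum_k\frac{(Lv_k)^2}{8c}\le\frac E8.$$
So $Z\le6X+E/8$. Substituting Lemma 1 yields $7Z\le54X+\Theta$, and both claims follow. $\blacksquare$

It remains to control the vehicles that accumulate before a bid and are carried into a new NEP, which may be very long. Let $Y_k=\int_0^Ty_k\,dt$.

**Lemma 4.** *For any numbers $u_k\ge0$,*
$$\sum_ku_kY_k\le\frac1{12bL}\sum_kv_ku_k^3+4X. \tag{11}$$
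*Moreover, $\sum_kbe_kY_k\le42X+6\Theta$.*

*Proof:* For $t\ge t_k$ we have $\int_t^Ty_k\le R(t)$. Therefore
$$Y_k^{3/2}=\frac32\int_{t_k}^Ty_k(t)\Big(\int_t^Ty_k\Big)^{1/2}dt\le\frac32\int_0^Ty_k\sqrt R\,dt.$$
If $y_k(t)>0$, then $H_k(t)=q_k(t)\le v_k$. Consequently $\sum_ky_k/\sqrt{v_k}\le\int_0^wh^{-1/2}dh=2\sqrt w$, and
$$\sum_k\frac{Y_k^{3/2}}{\sqrt{v_k}}\le3\sqrt w\int_0^T\sqrt R\,dt=\frac{3X}{\sqrt{bL}}.$$
Put $W=\sum_kv_ku_k^3/(bL)$. Hölder's inequality and the arithmetic-geometric mean inequality give
$$\sum_ku_kY_k\le(9WX^2)^{1/3}=3\Big(\frac W{12}\cdot2X\cdot2X\Big)^{1/3}\le\frac W{12}+4X.$$
This proves (11).

For a repeat bid, $v_{k-1}<w$ implies $be_k=2be_{k-1}<2L$. For a first bid, either $e_k=\theta$, or $ce_k\le z(t_k^-)$ by (10). In all cases,
$$be_k\le(2L+b\theta)+\frac{z_k^0}w+\frac{\Delta_k}w.$$
We multiply by $Y_k$, sum over $k$, and bound the three terms in turn.

The first term gives $(2L+b\theta)\int\omega\le2Z+\Theta$.

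For the second, suppose that $y_k(t)>0$. Every truncation (R1) between bid $k$ and time $t$ was at a level at least $q_k(t)$, and $q_k(t)>q_l(t)$ for all $l<k$. So none of these truncations changed an older variable, and $z(t)\ge z_k^0$. The second term therefore gives at most $\int z\omega/w\le Z$.

For the third, observe that $\Delta_k^3\le z(t_k^-)^3-(z_k^0)^3$. The function $z^3$ is nonnegative and starts at zero, so its total decrease is at most its total increase. It increases only at bids. By (9),
$$\sum_k\Delta_k^3\le\sum_k3(z_k^+)^2Lv_k\le12LwcE.$$
Applying (11) with $u_k=\Delta_k/w$ bounds the third term by $E+4X$.

The total is at most $3Z+E+4X+\Theta$, and Lemma 3 completes the proof. $\blacksquare$

### C. Cost comparison

Let $U^*$ be the competitor's *unused capacity*, i.e., the measure on $[0,T]$ whose density is one minus its total departure rate.

**Lemma 5.**
$$TJ_T+\int_0^T\mu\,dU^*\le TJ_T^*+\sum_i\big(74X_i+11\Theta_i+2w_iS_iT\big).$$

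*Proof:* A queue holds at most $S_i$ when it is cleared. Thus
$$x_i(t)\le S_i+b_ie_i(t). \tag{12}$$
Call road $i$ *full* if its standing bid equals $w_i$. A dormant road has $c_ie_i\le c_i\theta_i+z_i$ by (R2). A road with a standing bid $v<w_i$ has $c_ie_i\le2Lv\le2z_i$ by (R3). Hence the integral of $w_ix_i$ over the times when road $i$ is not full is at most $w_iS_iT+\Theta_i+2Z_i$.

Now fix $t$ and a level $h$ whose NEP is in progress at $t$. Let $s=s_h(t)$ be the start of this NEP. Let $n_h(t)$ be the number of bids exceeding $h$ placed in it so far, and let $G$ be the set of roads that placed them. Every road in $G$ has $w_i>h$, and $G$ contains every full road with $w_i>h$.

A GREEN road always holds a highest bid and discharges at rate $1$. So all GREEN time in $(s,t)$ is fully used by roads in $G$.

Since some bid is standing throughout the NEP, each all-RED stretch in it lasts at most $L$. We charge a stretch present at the start to the bid that opened the NEP. Any later stretch begins either with a higher bid, to which we charge it, or with a clearing, in which case we charge it to the bid withdrawn. All these bids are counted in $n_h(t)$, and each is charged at most twice. Therefore
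$$\sum_{i\in G}x_i(t)\le\sum_{i\in G}x_i(s)+\sum_{i\in G}A_i(s,t)-(t-s)+2Ln_h(t).$$
For the competitor,
$$\sum_{i\in G}x_i^*(t)\ge\sum_{i\in G}A_i(s,t)-(t-s)+U^*([s,t]).$$
Combining these two inequalities,
$$\sum_{i\text{ full},\;w_i>h}x_i(t)+U^*([s,t])\le\sum_{i:\,w_i>h}x_i^*(t)+2Ln_h(t)+\sum_{i\in G}x_i(s). \tag{13}$$

We integrate (13) over all such pairs $(t,h)$. The first term gives the total cost of the full roads. By Fubini's theorem, the second gives $\int\mu\,dU^*$. On the right, the first term gives at most $TJ_T^*$, and by (7) the second gives $2\sum_iZ_i$.

For the last term, fix a road and drop its index. By (7), its first bid exceeding $h$ in the NEP is bid $k$ exactly when $H_{k-1}(t)\le h<H_k(t)$. The road receives no service in $(s,t_k)$, so $x(s)\le x(t_k)\le S+be_k$. Its contribution is thus at most
$$\sum_k(S+be_k)Y_k\le wST+42X+6\Theta,$$
by Lemma 4. Adding the cost of the roads that are not full and using $4Z_i\le32X_i+4\Theta_i$ gives the result. $\blacksquare$

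Let $U_i^*$ be the restriction of $U^*$ to the competitor's GREEN intervals for road $i$, each extended by $L/2$ on both sides. The extended intervals do not overlap, so $\sum_iU_i^*\le U^*$. Put $M=4\cdot10^6$ and
$$\Lambda_i=\int_0^T\mu\,dU_i^*+2MKw_i\int_0^Tx_i^*\,dt.$$

**Lemma 6.** $80X_i\le\Lambda_i+5\cdot10^5\,\Theta_i$.

*Proof:* We drop the index, except in $U_i^*$, and write $a=b/K$. We first show that every interval $I\subset[0,T]$ of length $d\ge3\theta$ satisfies
$$U_i^*(I)\ge L/2\qquad\text{or}\qquad\int_Ix^*\,dt\ge ad^2/8. \tag{14}$$

Suppose that $U_i^*(I)<L/2$, and let $I'$ be $I$ with $L/2$ removed from each end. No GREEN interval of the road can start or end in $I'$, so its light is constant there. If it is RED, then $x^*\ge ap$ at distance $p$ from the left end of $I'$. If it is GREEN, then more than $p-L/2$ departs in the last $p$ time units of $I'$, while at most $bp$ arrives. So, at distance $p$ from the right end, $x^*\ge(1-b)(p-\theta/2)$, and $1-b\ge a$ by (4). In either case
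$$\int_Ix^*\,dt\ge \frac a2(d-L-\theta/2)^2\ge \frac{ad^2}8,$$
which proves (14).

Define $d(t)=\sqrt{LR(t)/(Mc)}$, so that $X=\sqrt M\,c\int_0^Td(t)\,dt$. Call $t$ *regular* if
$$d(t)\ge3\theta\qquad\text{and}\qquad\omega(t)d(t)\le R(t)/2.$$
For regular $t$, the window $I_t=[t,t+d(t)]$ lies in $[0,T]$, because $R(t)\le\omega(t)(T-t)$. For $u\in I_t$,
$$\mu(u)\ge R(u)\ge R(t)-\omega(t)(u-t)\ge R(t)/2.$$
Under either alternative of (14), the window $I_t$ therefore contributes at least $Mc\,d(t)^2/4$ to $\Lambda$.

We select disjoint windows successively. At each step, among the windows disjoint from those already selected, we take one whose length is at least half the supremum of their lengths. The process stops because all lengths are at least $3\theta$. Every regular $t$ has a window that meets a selected window $I$ with $d(t)\le2|I|$. For a given $I$, such points $t$ lie in an interval of length $3|I|$. Hence
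$$c\int_{\text{regular}}d(t)\,dt\le6c\sum_{I\text{ selected}}|I|^2\le\frac{24\Lambda}M.$$

If $t$ is not regular, then either $d(t)<3\theta$, or $\omega d>R/2=Mcd^2/(2L)$. In the latter case $cd<2L\omega/M\le2z/M$. Altogether,
$$X\le\frac{24\Lambda}{\sqrt M}+3\sqrt M\,\Theta+\frac{2Z}{\sqrt M}.$$
With $\sqrt M=2000$ and Lemma 3, this gives $0.992X\le0.012\Lambda+6001\Theta$, which implies the claim. $\blacksquare$

*Proof of Theorem 1:* Sum Lemma 6 over the roads and substitute in Lemma 5. The finite quantity $\int\mu\,dU^*$ cancels, leaving
$$J_T\le(1+2MK)J_T^*+(5\cdot10^5+11)\sum_ic_i\theta_i+2\sum_iw_iS_i.$$
This implies (6). $\blacksquare$

## IV. Results for Bursty and Discrete Traffic

### A. Bursty traffic

The lower bound comes from a burst that begins while its queue is RED and already above the threshold, so that the sensor does not register it.

*Proof of Theorem 2:* Set $\eta=1/(K+1)\le1/4$, and choose
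$$d>\max\{1024L,\;2L/\eta^2,\;600S_1/\eta,\;600S_2/\eta\}.$$
Put $F=d/\eta$ and $\varepsilon=4L/d$.

Divide time into frames of length $F$. In each frame, road 1 has a burst of length $F/2$. Its starting offset $\tau$ is uniform on $[0,F/2]$, independently across frames. Let $\alpha_1=1-\eta$ during bursts and $\alpha_1=\eta$ otherwise. Let $\alpha_2=1/2-\varepsilon$ at all times. Take
$$b_1=1-\eta,\qquad b_2=\alpha_2,\qquad w_1=1,\qquad w_2=\eta^2.$$
Assumption 1 holds, and $B\le L/\eta+\eta^2L+S_1+S_2\le\eta d$. Also, $|A_1(s,t)-(t-s)/2|\le F/2$ for all $s\le t$.

**(1) A dynamic controller.** Serve road 2 until $x_1$ reaches $\eta d$, then serve road 1 until it is empty, and repeat. Each GREEN interval is preceded by lost time $L<\eta d$. Then $x_1\le\eta d+L\le2\eta d$.

A cycle during which $\alpha_1$ is constant lasts at least $\eta d/\alpha_1+\eta d/(1-\alpha_1)\ge d$. The rate changes twice per frame. So an interval of length $u$ meets at most $u/d+2u/F+6\le2u/d+6$ cycles, and contains at most $\varepsilon u+12L$ of all-RED time.

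Road 1 is GREEN for at most $2\eta d+u/2+F/2$ of this interval. This leaves at least $\alpha_2u-F$ for road 2, and hence $x_2\le F$ at all times. The cost is at most $D=2\eta d+\eta^2F=3\eta d$.

**(2) A quasi-dynamic controller in one frame.** Let $Q$ be the integral of $x_1$ over a frame, and let $U$ be the unused capacity in that frame. With $\gamma=4\cdot10^{-8}$, we claim that
$$\mathbb E[Q]+\frac{\gamma d^2}{8L}\,\mathbb E[U]\ge\gamma dF. \tag{15}$$

Condition on the earlier frames and on the controller's randomization, and measure time from the start of the frame. On the event $\tau>F/4$, which has probability $1/2$, the trajectory on $[0,F/4]$ does not depend on $\tau$. Call it the *reference run*, and let $U_0$ be its unused capacity.

**Case (2a):** $U_0\ge16LF/d$. Then $\mathbb E[U]\ge8LF/d$, and (15) holds.

**Case (2b):** $x_1(0)\ge F/64$. Then $Q\ge(F/64)^2/2\ge\gamma dF$.

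**Case (2c):** neither holds. In the reference run, road 1 is GREEN for at most $x_1(0)+\eta F/4+U_0\le F/8$. It is therefore RED for at least $F/8$, in at most $U_0/L+2\le17F/d$ intervals.

Put $\ell=d/600$, and remove the first and last $\ell$ time units of each of these intervals. The remaining set has measure at least $F/8-34F/600\ge F/16$, so it contains $\tau$ with probability at least $1/8$.

For such $\tau$, the actual and reference runs agree until $\tau$, and $x_1(\tau)\ge\eta\ell>S_1$. The reference lights keep road 1 RED until $\tau+\ell$. Under these lights, both arrival paths produce the same sensor signals. By causality and uniqueness of the trajectory, road 1 stays RED until $\tau+\ell$ in the actual run as well.

Thus $x_1(\tau+\ell)\ge3\ell/4$. During the burst $x_1$ decreases at rate at most $\eta$, so it stays at least $\ell/2$ for a further time $\ell/(4\eta)$. Hence $\mathbb E[Q]\ge\ell^2/(64\eta)\ge\gamma dF$, which proves (15).

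**(3) The long run.** We may assume that $\limsup_T\mathbb E[J_T]<\infty$. Then $\mathbb E[x_1(T_m)+x_2(T_m)]$ is bounded along some sequence $T_m\to\infty$. By conservation of flow, the expected unused capacity in $[0,T_m]$ is $\varepsilon T_m+O(1)$. Summing (15) over the complete frames,
$$\mathbb E\int_0^{T_m}x_1\,dt\ge\gamma dT_m-\frac{\gamma d^2}{8L}\varepsilon T_m-O(1)=\frac{\gamma d}2T_m-O(1).$$
Since $D+B\le4d/(K+1)$, the theorem follows. $\blacksquare$

### B. Discrete vehicles

In [1], the method derived for the flow model is applied to individual vehicles with Poisson arrivals. For our controller this step can be justified. Suppose that each vehicle on road $i$ adds $\nu_i$ to $x_i$, and that a nonempty GREEN queue still discharges at rate $1$.

**Theorem 3.** *Let $0<\delta\le1$, $K\ge1$, $\nu_i\le L$ and $b_i+b_i/K\le1$. Suppose that the vehicles on road $i$ arrive as a Poisson process with an arbitrary intensity function $\lambda_i(t)$ satisfying*
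$$2b_i/K\le\nu_i\lambda_i(t)\le b_i/(1+\delta).$$
*Then, for (R1)–(R4) and any competing schedule, which may depend on all the arrivals,*
$$\mathbb E[J_T]\le10^7\Big(K\,\mathbb E[J_T^*]+B+\frac{2K}{\delta^2}\sum_iw_i\nu_i\Big).$$

*Proof:* Fix a road, write $a=b/K$, and define
$$\sigma(t)=\sup_{0\le u\le t}\,[A(u,t)-b(t-u)],$$
$$\sigma'(t)=\sup_{0\le u\le t}\,[a(t-u)-A(u,t)],\qquad\sigma''(t)=\sup_{t\le u\le T}\,[A(t,u)-b(u-t)].$$
Lemmas 1–4 use no property of the arrivals. The bounds on arrival rates enter Section III in only three places.

$(i)$ In Lemma 5, (12) is applied to roads that are not full. It now holds with $\sigma(t)$ added, which adds $w\int_0^T\sigma\,dt$ to the bound.

$(ii)$ The proof of (14) remains valid with $x^*+\sigma'+\sigma''$ in place of $x^*$. This adds $2MKw\int_0^T(\sigma'+\sigma'')\,dt$ to $\Lambda$.

$(iii)$ In Lemma 5, we now have $x(t_k)\le S+be_k+\xi_k$, where $\xi_k=[A(t_k-e_k,t_k)-be_k]^+$. If $\xi_k>0$, then $\sigma(t_k)\ge\sigma(t_k-e_k)+\xi_k$. So $\xi_k^3$ is at most the total increase of $\sigma^3$ since the preceding clearing. The bids between two clearings double until they reach $w$, so their values sum to at most $3w$. Thus $\sum_kv_k\xi_k^3\le3wV$, where $V$ is the total increase of $\sigma^3$ on $[0,T]$. By (11), the additional term satisfies
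$$\sum_k\xi_kY_k\le\frac{wV}{4bL}+4X.$$
The coefficient $74$ in Lemma 5 becomes $78$, which Lemma 6 still covers.

It remains to take expectations. Since $e^\delta-1\le\delta(1+\delta)$, the process $\exp\{\delta[A(t,u)-b(u-t)]/\nu\}$ is a supermartingale in $u$, and so is its analogue in reversed time. The maximal inequality shows that each of $\sigma(t)$ and $\sigma''(t)$ exceeds $y\nu$ with probability at most $e^{-\delta y}$. Similarly, $2(1-e^{-1})>1$ gives $\mathbb P(\sigma'(t)>y\nu)\le e^{-y}$.

All three means are therefore at most $\nu/\delta$, and $\mathbb E[\sigma(t)^2]\le2\nu^2/\delta^2$. As $\sigma$ increases only at arrivals,
$$\mathbb E[V]=\int_0^T\lambda(t)\,\mathbb E\big[(\sigma(t)+\nu)^3-\sigma(t)^3\big]\,dt\le\frac{10bT\nu^2}{\delta^2}.$$
The expected additional cost per unit time for this road is at most
$$w\nu\Big(\frac{1+4MK}{\delta}+\frac3{\delta^2}\Big)\le2\cdot10^7\,\frac{Kw\nu}{\delta^2}.$$
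The proof now concludes as for Theorem 1. $\blacksquare$

## V. Conclusions and Future Work

For a single intersection with a common lost time and flows satisfying Assumption 1, one threshold sensor per road suffices to come within a factor $O(K)$ of the best schedule in hindsight, up to the additive term in (6). No controller with such sensors achieves a smaller order. The worst-case price of partial information is thus governed by the variability of the traffic, and does not grow with the number of roads, the spread of their weights, or the total load.

Our constants are far too large to predict performance at a real intersection, and the sharp constant is open. Other open problems are to allow minimum GREEN lengths, road-dependent lost times and overlapping turning movements, and to obtain a comparable guarantee for networks of intersections.

## References

[1] Y. Geng and C. G. Cassandras, "Quasi-dynamic traffic light control for a single intersection," arXiv:1308.0864, 2013.

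[2] J. L. Fleck, C. G. Cassandras, and Y. Geng, "Adaptive quasi-dynamic traffic light control," *IEEE Transactions on Control Systems Technology*, vol. 24, 2016.

[3] Y. Chen and C. G. Cassandras, "Scalable adaptive traffic light control over a traffic network including turns, transit delays, and blocking," arXiv:2404.17479, 2024.

[4] C. G. Cassandras, Y. Wardi, C. G. Panayiotou, and C. Yao, "Perturbation analysis and optimization of stochastic hybrid systems," *European Journal of Control*, vol. 16, 2010.

[5] M. Hofri and K. W. Ross, "On the optimal control of two queues with server setup times and its analysis," *SIAM Journal on Computing*, vol. 16, 1987.

[6] Z. Liu, P. Nain, and D. Towsley, "On optimal polling policies," *Queueing Systems*, vol. 11, 1992.

[7] M. I. Reiman and L. M. Wein, "Dynamic scheduling of a two-class queue with setups," *Operations Research*, vol. 46, 1998.

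[8] Y. Hu, J. Dong, and O. Perry, "Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times," arXiv:2005.08840, 2020.

[9] J. Xu and N. Gautam, "On competitive analysis for polling systems," arXiv:2001.02530, 2020.

[10] S. Divakaran and M. Saks, "An online algorithm for a problem in scheduling with set-ups and release times," *Algorithmica*, vol. 60, 2011.

[11] B. Kalyanasundaram, K. Pruhs, and M. Velauthapillai, "Scheduling broadcasts in wireless networks," *Journal of Scheduling*, vol. 4, 2001.

[12] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM Transactions on Algorithms*, vol. 9, 2013.

[13] Y. Azar, N. R. Devanur, Z. Huang, and D. Panigrahi, "Speed scaling in the non-clairvoyant model," in *Proc. ACM SPAA*, 2015.

[14] S. Anand, N. Garg, and A. Kumar, "Resource augmentation for weighted flow-time explained by dual fitting," in *Proc. ACM-SIAM SODA*, 2012.

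[15] O. J. Boxma, H. Levy, and J. A. Weststrate, "Efficient visit frequencies for polling tables: minimization of waiting cost," *Queueing Systems*, vol. 9, 1991.
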